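# Tensor-Sparsity without Excess Regularity: Direct and Inverse Theorems for Laplace-Like Equations in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathfrak B$ be a sum of $d$ positive self-adjoint operators with discrete spectra that act on separate variables, and let $\mathrm H^s$ be the associated Sobolev scale. The available bounds on the tensor rank needed to approximate the solution of $\mathfrak Bu=f$ in $\mathrm H^{t+2}$ either involve a condition number or require $f$ to be smoother than $\mathrm H^t$. This paper identifies the condition that should replace such excess regularity. Each product eigenfunction is assigned an interval of dyadic frequency levels, and we measure the part of $f$ whose intervals miss $r$ freely chosen levels. For $t>-2$ and data of finite rank, the best rank-$r$ error of $u$ decays at a given algebraic rate if and only if this quantity does. Necessity holds for arbitrary data, and the constants depend neither on $d$ nor on the operators. It follows that for $t\ge0$ algebraic decay of the rank-$r$ errors of $f$ always implies algebraic decay, possibly slower, for $u$. This fails for the Dirichlet Laplacian when $-2<t<0$. For rank-one data the relative error is at most $\sqrt{2/(r+1)}$ when $t=0$ and at most $C\mathrm e^{-c\sqrt r}$ when $t>0$. Both bounds are optimal in the worst case, apart from the values of the constants.

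## 1. Introduction

Approximation methods that rely on smoothness alone become exponentially expensive as the number of variables grows. On a Cartesian product domain one can try instead to approximate by short sums of separable functions, that is, by tensors of low rank. The model problem for this approach is
$$
\mathfrak Bu=f,\qquad \mathfrak B=\sum_{j=1}^d \mathcal I\otimes\cdots\otimes\mathfrak B_j\otimes\cdots\otimes \mathcal I, \tag{1.1}
$$
where the $\mathfrak B_j$ are low-dimensional symmetric elliptic operators. The operator $\mathfrak B$ generates a Sobolev scale and maps $\mathrm H^{t+2}$ isometrically onto $\mathrm H^t$. Errors in the data are therefore measured in $\mathrm H^t$, and errors in the solution in $\mathrm H^{t+2}$. The choice $t=-1$ gives the energy norm, and $t=0$ gives the $L_2$ norm of the residual.

The success of low-rank methods for (1.1) is usually explained by approximating $1/x$ by exponential sums [5, 11]; see [2] for a survey. Dahmen, DeVore, Grasedyck and Süli [7] built a regularity theory on this idea. By [7, Proposition 1], for $f$ of rank one and $0<\zeta\le2$ there is a $u_r$ of rank at most $r$ with
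$$
\|u-u_r\|_{t+2}\le C_0\,\mathrm e^{-\pi\zeta\sqrt r/2}\,\|f\|_{t+\zeta}, \tag{1.2}
$$
where $C_0$ depends on the smallest eigenvalue of $\mathfrak B$. Their Theorem 4 extends this to data that are well approximated by low-rank tensors with summands bounded in $\mathrm H^{t+\zeta}$.

The number $\zeta$ is called the *excess regularity*. It is also assumed in the complexity analysis of [3]. For matrices its place is taken by the condition number, which enters logarithmically in the bounds based on Zolotarev numbers [4, 15] and more strongly in those for more general operators [10, 12]. At $\zeta=0$ the estimate (1.2) gives no decay. A better exponential sum cannot repair this, because no sum of decaying exponentials approximates $1/x$ on a half-line with relative error uniformly below one.

*Our purpose is to find the property of the data that is equivalent to tensor-sparsity of the solution, and to decide when low rank of the data already implies it.*

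A simple example shows that this property cannot be a smoothness condition of the usual kind. If all factors of a rank-one $f$ except the first are eigenfunctions, then $u$ has rank one, however rough the first factor is. More generally, let $d=2$, so that $\mathfrak B^{-1}$ multiplies coefficients by $1/(x+y)$, with $x$ and $y$ eigenvalues of $\mathfrak B_1$ and $\mathfrak B_2$. Fix a threshold $T$. Where $y\ll T\ll x$ the multiplier is close to $1/x$, and where $x\ll T\ll y$ it is close to $1/y$. Where $x+y$ is comparable to $T$, a short exponential sum suffices. A few separable terms should therefore resolve all frequencies for which $T$ lies between $\min\{x,y\}$ and $x+y$.

This suggests counting thresholds instead of derivatives. The central question is whether that count determines the rank, and whether it does so uniformly in $d$.

After fixing the setting in §2, we define in §3 the part $\rho_r(f)$ of the norm of $f$ that $r$ thresholds leave unresolved. In §4 we construct approximate inverses adapted to any given set of thresholds. Between thresholds, the time average of a product of semigroups is replaced by the product of their averages. The same factorization is used for short time steps in exponential integrators [6]. Here it is used on intervals of arbitrary length, and the essential point is that its error has a fixed sign.

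In §5 we prove the converse: a function that is tensor-sparse in a Sobolev norm of positive order has $\rho_r$ decaying at the same algebraic rate. For $t>-2$ and data of finite rank, the two results characterize the approximation classes of the solution (Theorem 3 in §6). For identical operators $\mathfrak B_j$, data $g\otimes\cdots\otimes g$ and $-2<t<0$, the condition reduces to membership in a Besov space (Corollary 1).

The closest earlier results of this kind concern singular values of integral operators, and hence two variables. They include Peller's theorem on Hankel operators [14], estimates for self-adjoint Stieltjes transforms [16], and work on Volterra operators [9] and on kernels depending on $\max\{x,y\}$ [1]. We know of no earlier characterization for (1.1) that covers $d\ge3$.

For $t\ge0$ the inverse theorem can be applied to the data as well as to the solution. Tensor-sparsity of $f$ then supplies the regularity that the direct theorem needs, and no excess regularity is required (Theorem 4). For rank-one data we determine the worst-case relative error at rank $r$. It is root-exponential for $t>0$, has order $r^{-1/2}$ for $t=0$, and does not tend to zero for $-2<t<0$. This is Theorem 5, proved in §7.

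Throughout, only ranks are counted, as in the basis-free model of [7, §5]. Limitations and open questions are collected in §8.

## 2. The Setting

### 2.1. Operators and Sobolev scale

Let $d\ge2$. For $j=1,\dots,d$, let $\mathfrak B_j$ be a self-adjoint operator in a real space $L_2(D_j)$ with an orthonormal basis of eigenfunctions $e_{j,n}$. The eigenvalues $0<\lambda_{j,1}\le\lambda_{j,2}\le\cdots$ are assumed to tend to infinity. Symmetric positive definite matrices are allowed as well. For a multi-index $\nu$ put
$$
e_\nu=e_{1,\nu_1}\otimes\cdots\otimes e_{d,\nu_d},\qquad x^\nu=(\lambda_{1,\nu_1},\dots,\lambda_{d,\nu_d}),\qquad \lambda_\nu=\sum_j\lambda_{j,\nu_j}.
$$
For $s\in\mathbb R$, the space $\mathrm H^s$ consists of the formal series $v=\sum v_\nu e_\nu$ with
$$
\|v\|_s^2=\sum_\nu\lambda_\nu^sv_\nu^2<\infty .
$$
The letter $u$ always denotes the solution $\sum\lambda_\nu^{-1}f_\nu e_\nu$ of (1.1). By the *Dirichlet Laplacian* we mean the case $D_j=(0,1)$, $e_{j,n}=\varphi_n:=\sqrt2\sin(\pi n\,\cdot)$, $\lambda_{j,n}=\pi^2n^2$.

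Unless stated otherwise, positive constants $C,c$ depend only on the exponents $s,t,\alpha,q$ that occur in the statement. They never depend on $d$, on the operators, or on the data.

### 2.2. Ranks and approximation classes

An element $v$ has rank one if $v_\nu=v_1(\nu_1)\cdots v_d(\nu_d)$. Let $\mathcal T_r(\mathrm H^s)$ be the set of sums of at most $r$ rank-one elements of $\mathrm H^s$, and let
$$
\sigma_r(v)_s=\inf\{\|v-g\|_s:\ g\in\mathcal T_r(\mathrm H^s)\},\qquad r\ge0 .
$$

For a nonincreasing sequence $a=(a_r)_{r\ge0}$ of nonnegative numbers, write $a_{(-1)}=a_0$ and $a_{(i)}=a_{2^i}$ for $i\ge0$. For $\alpha>0$ and $0<q\le\infty$ set
$$
|a|_{\alpha,q}=\big\|(2^{i\alpha}a_{(i)})_{i\ge-1}\big\|_{\ell_q}.
$$
The approximation class $\mathcal A^\alpha_q(\mathrm H^s)$ has the quasi-norm $|(\sigma_r(v)_s)_r|_{\alpha,q}$. We omit $q$ when $q=\infty$, so that $v\in\mathcal A^\alpha(\mathrm H^s)$ means $\sigma_r(v)_s=O(r^{-\alpha})$.

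We shall use the discrete Hardy inequality in the following form.

**Lemma 1.** *Let $a,b$ be sequences as above with $b_0\le a_0$. Let $M>\alpha$ and $A\in\mathbb N$, and suppose that*
$$
b_{A2^N}\le C_1\sum_{i=-1}^N2^{-M(N-i)}a_{(i)},\qquad N\ge0 .
$$
*Then $|b|_{\alpha,q}\le CA^\alpha|a|_{\alpha,q}$, where $C$ depends only on $C_1,M,\alpha,q$.*

*Proof.* Choose $k$ with $A\le2^k<2A$. The terms with $i<k$ contribute at most $CA^\alpha a_0$. The sequence $(2^{(k+N)\alpha}b_{(k+N)})_{N\ge0}$ is dominated by $C_1(2A)^\alpha$ times the convolution of $(2^{i\alpha}a_{(i)})$ with $(2^{-(M-\alpha)j})_{j\ge0}$. This convolution is bounded on every $\ell_q$. ∎

## 3. A Measure of Regularity Adapted to Ranks

### 3.1. Piercing errors

For $x\in(0,\infty)^d$ write
$$
S=S(x)=x_1+\cdots+x_d,\qquad S'=S'(x)=S-\max_jx_j .
$$
Thus $\lambda_\nu=S(x^\nu)$. We put $\lambda'_\nu=S'(x^\nu)$ and call $\ell(y)=\lfloor\log_2y\rfloor$ the *level* of $y>0$.

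**Definition 1.** The *frequency interval* of $\nu$ is
$$
G_\nu=\{k\in\mathbb Z:\ \ell(\lambda'_\nu)\le k\le\ell(\lambda_\nu)\}=\{k\in\mathbb Z:\ \lambda'_\nu<2^{k+1},\ 2^k\le\lambda_\nu\}.
$$
A set $K\subset\mathbb Z$ *pierces* $\nu$ if it meets $G_\nu$. For $v\in\mathrm H^s$, a set of levels $A$, and $r\ge0$, let
$$
E_v(A)=\sum_{\nu:\,G_\nu\subset A}\lambda_\nu^sv_\nu^2,\qquad \rho_r(v)_s=\inf_{\#K\le r}E_v(\mathbb Z\setminus K)^{1/2}.
$$
The class $\mathcal P^\alpha_q(\mathrm H^s)$ has the quasi-norm $|(\rho_r(v)_s)_r|_{\alpha,q}$.

The *piercing error* $\rho_r(v)_s$ is the norm of what remains of $v$ after removing all indices pierced by $r$ optimally placed levels. For every $d$, finding these levels is a one-dimensional problem. Directly from the definition,
$$
\rho_0(v)_s=\|v\|_s,\qquad\rho_{r+r'}(v+w)_s\le\rho_r(v)_s+\rho_{r'}(w)_s . \tag{3.1}
$$
Unlike $\sigma_r$, the piercing error is unchanged by the solution operator:
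$$
\rho_r(u)_{t+2}=\rho_r(f)_t . \tag{3.2}
$$

### 3.2. Comparison with Besov spaces

For $f\in\mathrm H^t$ and $0<p<2$ let
$$
w_l=\sum_{\ell(\lambda_\nu)=l}\lambda_\nu^tf_\nu^2,\qquad\|f\|_{\mathrm B^t_p}=\Big(\sum_lw_l^{p/2}\Big)^{1/p}.
$$
This defines the Besov space $B^t_{2,p}$ associated with $\mathfrak B$. It contains $\mathrm H^{t+\zeta}$ for every $\zeta>0$.

We use the following classical fact [8, §5]. If $1/p=\alpha+1/2$ and $a_r$ is the error of best $r$-term approximation of a sequence $z$ in $\ell_2$, then $|a|_{\alpha,p}$ is equivalent to $\|z\|_{\ell_p}$, with constants depending only on $\alpha$.

**Proposition 1.** *Let $\alpha>0$, $1/p=\alpha+1/2$ and $f\in\mathrm H^t$.*

(i) *One has $\|f\|_{\mathcal P^\alpha_p(\mathrm H^t)}\le C\|f\|_{\mathrm B^t_p}$.*

(ii) *If $-2<t<0$, $\mathfrak B_1=\dots=\mathfrak B_d$ and $f=g\otimes\cdots\otimes g$, then also $\|f\|_{\mathrm B^t_p}\le C\|f\|_{\mathcal P^\alpha_p(\mathrm H^t)}$.*

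*Proof.* (i) Since $\ell(\lambda_\nu)\in G_\nu$, we have $E_f(\mathbb Z\setminus K)\le\sum_{l\notin K}w_l$. Hence $\rho_r(f)_t$ is at most the best $r$-term error of $(\sqrt{w_l})$.

(ii) Put $v_l=E_f([l-1,l+2])$. A set of $r$ levels meets at most $4r$ of these intervals, and each $G_\nu$ lies in at most four of them. The best $4r$-term error of $(\sqrt{v_l})$ is therefore at most $2\rho_r(f)_t$, and
$$
V:=\sum_lv_l^{p/2}\le C\|f\|^p_{\mathcal P^\alpha_p(\mathrm H^t)}. \tag{3.3}
$$

Let $F_k(a)$ be the sum of $g_{n_1}^2\cdots g_{n_k}^2$ over all indices with $\lambda_{1,n_1}+\dots+\lambda_{1,n_k}<a$, and let $F_0=1$. Then
$$
F_{d-1}(a)^2\le F_{d-2}(a)F_1(a)F_{d-1}(a)\le F_{d-2}(a)F_d(2a). \tag{3.4}
$$

Fix $l$, and put $a=2^{l-1}$ and $b=F_1(4a)-F_1(a)$. Among the indices with $\ell(\lambda_\nu)=l$, those with $\lambda'_\nu\ge a$ contribute at most $v_l$ to $w_l$. For the others, the largest component of $x^\nu$ lies in $[a,4a)$. Thus
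$$
w_l\le v_l+2^{lt}\,d\,b\,F_{d-1}(a).
$$
Now consider the indices for which two components lie in $[a,4a)$ and the others have sum below $a$. They satisfy $\lambda'_\nu\ge a$ and $\lambda_\nu<2^{l+3}$. So $G_\nu\subset[l-1,l+2]$ and $\lambda_\nu^t\ge2^{lt}/64$, which gives
$$
\binom d2b^2F_{d-2}(a)\le64\cdot2^{-lt}v_l .
$$
Since $d^2\le4\binom d2$, these two inequalities and (3.4) yield
$$
w_l\le v_l+16\sqrt{v_l\bar w_l},\qquad\text{where}\quad\bar w_l:=2^{lt}F_d(2^l)\le\sum_{i<l}2^{t(l-1-i)}w_i .
$$

The sum $W_N=\sum_{l\le N}w_l^{p/2}$ has finitely many nonzero terms. Because $t<0$ and $p/2<1$, we have $\sum_{l\le N}\bar w_l^{p/2}\le CW_N$. The Cauchy–Schwarz inequality now gives $W_N\le V+C\sqrt{VW_N}$, and hence $W_N\le CV$. Let $N\to\infty$ and use (3.3). ∎

The next example shows that $\rho_r(f)_t$ can decay slowly for rank-one data when $t\le0$.

**Example 1.** For the Dirichlet Laplacian consider data of the form
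$$
f=g\otimes\tilde g\otimes\varphi_1\otimes\cdots\otimes\varphi_1 . \tag{3.5}
$$
The index $(n,\tilde n,1,\dots,1)$ has eigenvalue $y(n)+y(\tilde n)$, where $y(n)=\pi^2(n^2+(d-2)/2)$.

Let $t\le0$. Choose $n_k$ such that $y_k=y(n_k)$ satisfies $y_{k+1}\ge4y_k$, and take $g=\tilde g=\sum_k\sqrt{c_k}\,y_k^{-t/4}\varphi_{n_k}$ with $c_k$ decreasing. The index $(n_k,n_k,1,\dots,1)$ contributes $2^tc_k^2$ to $\|f\|_t^2$. Its frequency interval lies in $\{\ell(y_k),\ell(y_k)+1\}$, and these sets are disjoint. Consequently
$$
\|f\|_t^2\le\sum_{k,l}c_kc_l\,2^{t|k-l|},\qquad\rho_r(f)_t^2\ge2^t\sum_{k>r}c_k^2 .
$$
For $t<0$, the choice $c_k=k^{-1/2}/\log(k+1)$ gives an $f\in\mathrm H^t$ that lies in no $\mathcal P^\alpha(\mathrm H^t)$. For $t=0$, the choice $c_k=k^{-1}/\log^2(k+1)$ gives an $f\in\mathrm H^0$ that lies in no $\mathcal P^\alpha(\mathrm H^0)$ with $\alpha>1/2$.

## 4. A Direct Theorem

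A function $\Psi$ on $(0,\infty)^d$ acts by $\Psi v=\sum\Psi(x^\nu)v_\nu e_\nu$. We call $\Psi$ an *admissible product* if it is a product of univariate functions and $S|\Psi|\le1$. An admissible product maps a rank-one element of $\mathrm H^t$ to a rank-one element of $\mathrm H^{t+2}$ of no larger norm. Our aim is to approximate $1/S=\int_0^\infty\mathrm e^{-\tau S}\,\mathrm d\tau$ by sums of such products.

### 4.1. Products of averages

For a probability measure $\mu$ on an interval $I=[a,b]\subset[0,\infty)$, put
$$
D_\mu(x)=\int\mathrm e^{-\tau S}\,\mathrm d\mu(\tau)-\prod_{j=1}^d\int\mathrm e^{-\tau x_j}\,\mathrm d\mu(\tau).
$$

**Lemma 2.** *One has $0\le D_\mu\le\min\{1,|I|S'\}\int\mathrm e^{-\tau S}\,\mathrm d\mu$.*

*Proof.* The functions $\tau\mapsto\mathrm e^{-\tau x_j}$ are positive and decreasing, so $D_\mu\ge0$ by Chebyshev's integral inequality. If $x_1$ is the largest component, then
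$$
\prod_j\int\mathrm e^{-\tau x_j}\mathrm d\mu\ \ge\ \mathrm e^{-bS'}\int\mathrm e^{-\tau x_1}\mathrm d\mu\ \ge\ \mathrm e^{-(b-a)S'}\int\mathrm e^{-\tau S}\mathrm d\mu .
$$
The upper bound follows from $1-\mathrm e^{-y}\le\min\{1,y\}$. ∎

Define
$$
\Phi_I=\int_I\mathrm e^{-\tau S}\,\mathrm d\tau,\qquad P_I=|I|\prod_{j=1}^d\Big(\frac1{|I|}\int_I\mathrm e^{-\tau x_j}\,\mathrm d\tau\Big).
$$
By Lemma 2, $P_I$ is an admissible product and
$$
0\le\Phi_I-P_I\le\min\{1,|I|S'\}\,\Phi_I . \tag{4.1}
$$
The relative error bound in (4.1) does not involve the largest component of $x$. This is what will make excess regularity unnecessary.

On the dyadic intervals $I_l=[2^{-l},2^{1-l}]$ we need a rule of high order that keeps this property. Let $\mu_m$ be the $m$-point Gauss–Legendre rule on $I_l$, normalized to total mass one, and set
$$
P_{l,m}=P_{I_l}+|I_l|\,D_{\mu_m}.
$$

**Lemma 3.** *For $m\ge1$, the function $P_{l,m}$ is a sum of $m+2$ admissible products. With $z_l=2^{-l}S$,*
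$$
S\,|\Phi_{I_l}-P_{l,m}|\le\min\{2\cdot4^{-m},\,2^{-l}S'\}\;z_l\,\mathrm e^{-z_l/2}. \tag{4.2}
$$

*Proof.* Write $a=2^{-l}$ and $z=z_l$, and let $\mu$ be the uniform probability measure on $I_l$. The remainder formula for Gauss quadrature gives, for $y>0$,
$$
0\le\int\mathrm e^{-\tau y}\,\mathrm d(\mu-\mu_m)\le c_m(ay)^{2m}\mathrm e^{-ay},\qquad c_m=\frac{(m!)^4}{(2m+1)((2m)!)^3}. \tag{4.3}
$$
By the left inequality and Lemma 2, each of the $m+2$ products in $P_{l,m}$ has modulus at most $\Phi_{I_l}\le1/S$.

The left side of (4.2) equals $z|D_\mu-D_{\mu_m}|$. By Lemma 2, both $D_\mu$ and $D_{\mu_m}$ lie in $[0,aS'\mathrm e^{-z}]$. This proves the second bound.

For the first bound, write $D_\mu-D_{\mu_m}$ as the difference of
$$
\int\mathrm e^{-\tau S}\,\mathrm d(\mu-\mu_m)\qquad\text{and}\qquad\prod_j\int\mathrm e^{-\tau x_j}\mathrm d\mu-\prod_j\int\mathrm e^{-\tau x_j}\mathrm d\mu_m .
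$$
Both numbers lie in $[0,c_mz^{2m}\mathrm e^{-z}]$. For the first this is (4.3). For the second, telescope the product, bound each unchanged factor by $\mathrm e^{-ax_i}$, and use (4.3) together with $\sum_jx_j^{2m}\le S^{2m}$. Finally, $z^{2m}/(2m)!\le4^m\mathrm e^{z/2}$ and $\binom{2m}m^2\ge16^m/(4m)$, so that $c_mz^{2m}\mathrm e^{-z}\le2\cdot4^{-m}\mathrm e^{-z/2}$. ∎

### 4.2. Approximate inverses with prescribed levels

**Proposition 2.** *Let $K\subset\mathbb Z$ be finite and nonempty, and let an integer $L_k\ge1$ be given for each $k\in K$. Put $W=\bigcup_{k\in K}\{l\in\mathbb Z:|l-k|\le L_k\}$. There is a sum $\Psi$ of at most*
$$
\min\Big\{10\sum_{k\in K}L_k^2,\ \ \#K+\#W\,\big(2+\max_kL_k\big)\Big\}
$$
*admissible products such that, for all $\nu$,*
$$
|1-\lambda_\nu\Psi(x^\nu)|\le3,\qquad\text{and}\qquad|1-\lambda_\nu\Psi(x^\nu)|\le9\cdot2^{-L_k}\quad\text{if }k\in K\cap G_\nu. \tag{4.4}
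$$

*Proof.* For $l\in W$ let $m_l=\max\{L_k:|l-k|\le L_k\}$. The complement of $\bigcup_{l\in W}I_l$ in $[0,\infty)$ consists of a half-line $I_\infty$ and a family $\mathcal F$ of at most $\#K$ bounded intervals. Define
$$
\Psi=\sum_{l\in W}P_{l,m_l}+\sum_{I\in\mathcal F}P_I .
$$
The number of terms is at most $\#K+\sum_{l\in W}(m_l+2)$. Both stated bounds follow, since $1+(2L+1)(L+2)\le10L^2$ for $L\ge1$.

We have
$$
1-S\Psi=\sum_{l\in W}S(\Phi_{I_l}-P_{l,m_l})+\sum_{I\in\mathcal F}S(\Phi_I-P_I)+S\Phi_{I_\infty}. \tag{4.5}
$$
Moreover,
$$
z_l\mathrm e^{-z_l/2}\le2\int_{z_l/2}^{z_l}\mathrm e^{-y/2}\,\mathrm dy,\qquad\text{so}\qquad\sum_{l\in\mathbb Z}z_l\mathrm e^{-z_l/2}\le4. \tag{4.6}
$$
By (4.2), the first sum in (4.5) has modulus at most 2. By (4.1), the remaining terms are nonnegative and add up to at most 1. This proves the first bound in (4.4).

Now suppose that $k\in K$, $S'<2^{k+1}$ and $S\ge2^k$, and write $L=L_k$. The intervals $I_l$ with $|l-k|\le L$ cover $[2^{-k-L},2^{1-k+L}]$. The terms of (4.5) fall into four groups.

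* For $l\ge k-L$ the minimum in (4.2) is at most $2^{-L}$. Indeed, $m_l\ge L$ if $l\le k+L$, and $2^{-l}S'\le2^{-L}$ otherwise. These terms contribute at most $4\cdot2^{-L}$.
* For $l<k-L$ we have $z_l\ge2^{L+1}$. By (4.2) and (4.6), these terms contribute at most $2\exp(-2^{L-1})\le2\cdot2^{-L}$.
* The intervals $I\in\mathcal F$ contained in $[0,2^{-k-L}]$ satisfy $|I|S'\le2\cdot2^{-L}$. By (4.1), they contribute at most $2\cdot2^{-L}$.
* The other intervals of $\mathcal F$, and $I_\infty$, lie in $[2^{1-k+L},\infty)$. They contribute at most $\exp(-2^{L+1})\le2^{-L}$.

The total is at most $9\cdot2^{-L}$. ∎

### 4.3. Upper bounds for the ranks

**Theorem 1.** *Let $t\in\mathbb R$ and $f\in\mathrm H^t$.*

(i) *For all integers $n,r,L\ge1$,*
$$
\sigma_{10nrL^2}(u)_{t+2}\le4\sigma_n(f)_t+3\rho_r(f)_t+9\cdot2^{-L}\|f\|_t .
$$

(ii) *If $f\in\mathcal T_n(\mathrm H^t)$, then for $\alpha>0$ and $0<q\le\infty$,*
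$$
\|u\|_{\mathcal A^\alpha_q(\mathrm H^{t+2})}\le Cn^\alpha\|f\|_{\mathcal P^\alpha_q(\mathrm H^t)}.
$$

*Proof.* (i) Let $g\in\mathcal T_n(\mathrm H^t)$ and $\#K=r$. Take $\Psi$ from Proposition 2 with all $L_k=L$. Then $\Psi g$ has rank at most $10nrL^2$, and
$$
u-\Psi g=(\mathfrak B^{-1}-\Psi)f+\Psi(f-g).
$$
By (4.4), the first term has norm at most $3E_f(\mathbb Z\setminus K)^{1/2}+9\cdot2^{-L}\|f\|_t$, and the second at most $4\|f-g\|_t$. Take the infimum over $K$ and $g$.

(ii) We vary the accuracy from level to level in order to remove the factor $L^2$. Write $\rho_r=\rho_r(f)_t$. Fix $N\ge0$ and $\varepsilon>0$, and let $M=\lceil\alpha\rceil+1$. For $0\le i\le N$ choose $K_i$ with $\#K_i=2^i$ and $E_f(\mathbb Z\setminus K_i)^{1/2}\le\rho_{(i)}+\varepsilon$.

Apply Proposition 2 to $K=\bigcup_iK_i$ with $L_k=M(N-i+1)$, where $i$ is the first index such that $k\in K_i$. The number of terms is at most
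$$
10M^2\sum_{i=0}^N2^i(N-i+1)^2\le120M^22^N .
$$
Group the indices $\nu$ by the first $K_i$ that pierces them. The part of $f$ in the $i$th group has norm at most $\rho_{(i-1)}+\varepsilon$, and there the relative error is at most $9\cdot2^{-M(N-i+1)}$. The unpierced part has norm at most $\rho_{(N)}+\varepsilon$. Letting $\varepsilon\to0$, we obtain
$$
\sigma_{120M^2n2^N}(u)_{t+2}\le9\sum_{i=-1}^N2^{-M(N-i)}\rho_{(i)} .
$$
Lemma 1 completes the proof. ∎

## 5. An Inverse Theorem

We now show that low rank forces small piercing errors. A large piercing error will be shown to produce many large diagonal blocks in a single matricization of the tensor. In a norm of positive order this matrix is also nearly block triangular, and the two properties together are incompatible with low rank.

### 5.1. Splitting the variables

For $J\subset\{1,\dots,d\}$ write $X=\sum_{j\in J}x_j$ and $Y=S-X$. Their values at $x^\nu$ are denoted by $X_\nu$ and $Y_\nu$. As in decoupling arguments, choosing $J$ at random avoids any dependence on $d$.

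**Lemma 4.** *Let $x\in(0,\infty)^d$, and let $J$ be a uniformly random subset of $\{1,\dots,d\}$. Then $X\ge Y\ge S'/8$ with probability at least $1/14$.*

*Proof.* We have $\mathbb E[XY]=\frac14\sum_ix_i(S-x_i)\ge SS'/4$. The quantity $Z=\min\{X,Y\}$ satisfies $XY\le SZ$, so $\mathbb EZ\ge S'/4$. It also satisfies $Z\le S'$, because one of the two sums omits the largest component. Hence $Z\ge S'/8$ with probability at least $1/7$. Symmetry between $J$ and its complement gives the claim. ∎

The next lemma uses a stopping-time partition of the kind familiar from the theory of approximation numbers; see [9].

**Lemma 5.** *Let $v\in\mathrm H^s$, let $m,Q\ge1$ be integers, and suppose that $\rho:=\rho_{27m(Q+4)}(v)_s>0$. Then there are a nonempty proper subset $J$ and compact intervals $\Omega_1,\dots,\Omega_m\subset(0,\infty)$ with $\min\Omega_{k+1}\ge2^Q\max\Omega_k$ such that*
$$
\sum_{\nu:\ X_\nu,Y_\nu\in\Omega_k,\ X_\nu\ge Y_\nu}\lambda_\nu^sv_\nu^2\ \ge\ \frac{\rho^2}{1512\,m},\qquad k=1,\dots,m. \tag{5.1}
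$$

*Proof.* Put $\eta=\rho^2/(54m)$, and let $a_1$ be the lowest level that occurs in any $G_\nu$. Given $a_k$, let $b_k$ be the least integer with $E_v([a_k,b_k])\ge\eta$, and set $a_{k+1}=b_k+Q+4$.

Suppose that $b_k$ fails to exist for some $k\le27m$. Then $E_v([a_k,\infty))\le\eta$. The set $K=\bigcup_{i<k}\{b_i,\dots,b_i+Q+3\}$ has at most $27m(Q+4)$ elements. Every $G_\nu$ that misses $K$ lies in $[a_k,\infty)$ or in one of the intervals $[a_i,b_i-1]$, $i<k$. This gives $\rho^2\le k\eta\le\rho^2/2$, which is impossible. We therefore obtain $27m$ intervals $[a_k,b_k]$.

Let $\theta_k(J)\in[0,1]$ be the fraction of $E_v([a_k,b_k])$ carried by indices with $X_\nu\ge Y_\nu\ge\lambda'_\nu/8$. By Lemma 4, $\mathbb E\theta_k\ge1/14$. Hence $\theta_k\ge1/28$ with probability at least $1/27$. For some $J$, this inequality thus holds for at least $m$ values of $k$. Such a $J$ is nonempty and proper, since $\lambda'_\nu>0$.

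For the indices counted in $\theta_k$, both $X_\nu$ and $Y_\nu$ lie in $[2^{a_k-3},2^{b_k+1}]$. These intervals are separated by a factor of at least $2^Q$. Retain $m$ of them with $\theta_k\ge1/28$. Then (5.1) follows from $\eta/28=\rho^2/(1512m)$. ∎

### 5.2. A Bernstein inequality

We denote the Frobenius norm by $\|\cdot\|_F$.

**Lemma 6.** *Let $T$ be a finite matrix, let $\delta$ be its Frobenius distance from the matrices of rank at most $n$, and let $\Delta$ be the sum of the squares of its minors of order $2n$. Then*
$$
\Delta^{1/(2n)}\le\frac{3\,\delta\,\|T\|_F}n .
$$

*Proof.* We may assume that $\delta>0$. By the Cauchy–Binet formula, $\Delta$ is the elementary symmetric polynomial of degree $2n$ in the squared singular values $s_1^2\ge s_2^2\ge\cdots$ of $T$. Since $\sum_{i>n}s_i^2=\delta^2$, we have for $y>0$
$$
y^{2n}\Delta\le\prod_i(1+ys_i^2)\le\big(1+y\|T\|_F^2/n\big)^n\,\mathrm e^{y\delta^2}.
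$$
Take $y=n/\delta^2$ and use $\delta\le\|T\|_F$. This gives $\Delta\le(2\mathrm e\,\delta^2\|T\|_F^2/n^2)^n$. ∎

**Proposition 3.** *Let $g\in\mathcal T_n(\mathrm H^s)$ and $n,r\ge1$. Then*
$$
\rho_r(g)_0\le C\sqrt{n/r}\;\|g\|_0\quad\text{if }s=0,\qquad\qquad\rho_r(g)_s\le C\,2^{-cr/n}\|g\|_s\quad\text{if }s>0 .
$$

*Proof.* Let $\|g\|_s=1$. Apply Lemma 5 to $g$ with $m$ and $Q$ to be chosen; if $\rho=0$, the bounds on $\rho$ below are trivial.

Form the matrix $M$ with entries $X_\nu^{s/2}g_\nu$. Its rows are indexed by $(\nu_j)_{j\in J}$ and its columns by $(\nu_j)_{j\notin J}$, restricted to those for which $X_\nu$, respectively $Y_\nu$, lies in $\bigcup_k\Omega_k$. This is a finite matrix with $\|M\|_F\le1$. Its rank is at most $n$, because $X_\nu$ depends only on the row.

Let $M_{kl}$ be the block on which $X_\nu\in\Omega_k$ and $Y_\nu\in\Omega_l$. The indices in (5.1) satisfy $X_\nu\ge\lambda_\nu/2$, so
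$$
\|M_{kk}\|_F^2\ge\frac{2^{-s}\rho^2}{1512\,m},\qquad k=1,\dots,m. \tag{5.2}
$$

**Case $s=0$.** Take $Q=1$. The block diagonal matrix $Z$ with blocks $M_{kk}/\|M_{kk}\|_F$ has spectral norm at most one, and $M$ has nuclear norm at most $\sqrt n$. Hence
$$
\sum_k\|M_{kk}\|_F=\operatorname{tr}(Z^{\mathsf T}M)\le\sqrt n .
$$
With (5.2) this gives $\rho_{135m}(g)_0^2\le1512\,n/m$ for every $m\ge1$. The assertion follows, since it is trivial for $r<135$.

**Case $s>0$.** Take $m=2n$. Let $T$ be obtained from $M$ by setting the blocks with $k<l$ to zero. On these blocks $X_\nu\le2^{-Q}\lambda_\nu$, so $\|M-T\|_F\le2^{-Qs/2}$.

Choose one row and one column from each diagonal block of $T$. The resulting submatrix is triangular, and different choices give different minors. The squares of these minors add up to $\prod_k\|M_{kk}\|_F^2$. By (5.2) and Lemma 6,
$$
\frac{2^{-s}\rho^2}{3024\,n}\le\frac{3\cdot2^{-Qs/2}}n .
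$$
Thus $\rho_{54n(Q+4)}(g)_s\le96\cdot2^{s/2}\,2^{-Qs/4}$ for every $Q\ge1$. The assertion follows, since it is trivial for $r<270n$. ∎

**Theorem 2.** *Let $0<q\le\infty$. Assume either that $s>0$ and $\alpha>0$, or that $s=0$ and $0<\alpha<1/2$. Then*
$$
\|v\|_{\mathcal P^\alpha_q(\mathrm H^s)}\le C\,\|v\|_{\mathcal A^\alpha_q(\mathrm H^s)},\qquad v\in\mathrm H^s .
$$

*Proof.* By Proposition 3 there is a $\beta>\alpha$ such that $\rho_r(g)_s\le C(n/r)^\beta\|g\|_s$ for $g\in\mathcal T_n(\mathrm H^s)$. Choose $\theta\in(0,1)$ with $M:=\beta(1-\theta)>\alpha$.

Write $\sigma_r=\sigma_r(v)_s$, and fix $N\ge0$ and $\varepsilon>0$. Take $g_{-1}=0$ and $g_i\in\mathcal T_{2^i}(\mathrm H^s)$ with $\|v-g_i\|_s\le\sigma_{(i)}+\varepsilon$. The difference $h_i=g_i-g_{i-1}$ has rank at most $2^{i+1}$ and norm at most $2\sigma_{(i-1)}+2\varepsilon$.

Spend $r_i=\lceil2^{N-\theta(N-i)}\rceil$ levels on $h_i$, for $0\le i\le N$. Then $\sum_ir_i\le A2^N$ for an integer $A$ depending only on $\theta$, and
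$$
\rho_{r_i}(h_i)_s\le C2^{-M(N-i)}\|h_i\|_s .
$$
Apply (3.1) to $v=(v-g_N)+\sum_{i=0}^Nh_i$ and let $\varepsilon\to0$. This yields
$$
\rho_{A2^N}(v)_s\le C\sum_{i=-1}^N2^{-M(N-i)}\sigma_{(i)},
$$
and Lemma 1 applies. ∎

**Remark 1.** These proofs use only the ranks of matricizations. Proposition 3 and Theorem 2 therefore remain true if $\mathcal T_n(\mathrm H^s)$ is replaced by the larger set of elements of $\mathrm H^s$ all of whose matricizations have rank at most $n$.

## 6. Regularity Theorems without Excess Regularity

### 6.1. The characterization

We can now state our main result.

**Theorem 3.** *Let $t>-2$, $f\in\mathrm H^t$, $\alpha>0$ and $0<q\le\infty$.*

(i) *If $f\in\mathcal T_n(\mathrm H^t)$, then $u\in\mathcal A^\alpha_q(\mathrm H^{t+2})$ if and only if $f\in\mathcal P^\alpha_q(\mathrm H^t)$. More precisely,*
$$
c\,\|f\|_{\mathcal P^\alpha_q(\mathrm H^t)}\le\|u\|_{\mathcal A^\alpha_q(\mathrm H^{t+2})}\le Cn^\alpha\|f\|_{\mathcal P^\alpha_q(\mathrm H^t)}, \tag{6.1}
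$$
*where $c$ and $C$ depend only on $t,\alpha,q$.*

(ii) *The left inequality in (6.1) holds for every $f\in\mathrm H^t$.*

(iii) *If $f\in\mathcal P^\alpha(\mathrm H^t)\cap\mathcal A^\beta(\mathrm H^t)$, then $u\in\mathcal A^\gamma(\mathrm H^{t+2})$ whenever $1/\gamma>1/\alpha+1/\beta$.*

*Proof.* Theorem 2 with $v=u$ and $s=t+2$, together with (3.2), gives (ii). The right inequality in (6.1) is Theorem 1(ii).

For (iii), apply Theorem 1(i) with $n=\lceil\varepsilon^{-1/\beta}\rceil$, $r=\lceil\varepsilon^{-1/\alpha}\rceil$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. This gives error $O(\varepsilon)$ with rank $O(\varepsilon^{-1/\alpha-1/\beta}\log^2(1/\varepsilon))$. ∎

In particular, if $\sigma_r(f)_t$ decays faster than every power of $r$, then $\sigma_r(u)_{t+2}$ and $\rho_r(f)_t$ have the same supremum of algebraic decay exponents.

Combining Theorem 3 with Proposition 1 gives an analogue of Peller's theorem that holds uniformly in $d$.

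**Corollary 1.** *Let $t>-2$, $\alpha>0$ and $1/p=\alpha+1/2$. If $f\in\mathcal T_n(\mathrm H^t)\cap\mathrm B^t_p$, then $u\in\mathcal A^\alpha_p(\mathrm H^{t+2})$. If $-2<t<0$, $\mathfrak B_1=\dots=\mathfrak B_d$ and $f=g\otimes\cdots\otimes g\in\mathrm H^t$, then*
$$
c\,\|f\|_{\mathrm B^t_p}\le\|u\|_{\mathcal A^\alpha_p(\mathrm H^{t+2})}\le C\,\|f\|_{\mathrm B^t_p}.
$$

### 6.2. The threshold at $L_2$

The next theorem decides when tensor-sparsity is inherited without any side condition. Nothing is assumed about additional smoothness of $f$, or about the size of the summands of its low-rank approximations.

**Theorem 4.** (i) *If $t>0$ and $f\in\mathcal A^\beta(\mathrm H^t)$, then $u\in\mathcal A^\gamma(\mathrm H^{t+2})$ for $0<\gamma<\beta/2$.*

(ii) *If $f\in\mathcal A^\beta(\mathrm H^0)$, then $u\in\mathcal A^\gamma(\mathrm H^2)$ for $0<\gamma<\min\{\beta/2,\ \beta/(1+2\beta)\}$.*

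(iii) *Let $\mathfrak B$ be the Dirichlet Laplacian in any dimension $d\ge2$. For $-2<t<0$ there is a rank-one $f\in\mathrm H^t$ for which $u$ lies in no $\mathcal A^\gamma(\mathrm H^{t+2})$. There is also a rank-one $f\in\mathrm H^0$ for which $u$ lies in no $\mathcal A^\gamma(\mathrm H^2)$ with $\gamma>1/2$.*

*Proof.* Apply Theorem 2 to $f$. In case (i) it gives $f\in\mathcal P^\beta(\mathrm H^t)$. In case (ii) it gives $f\in\mathcal P^\alpha(\mathrm H^0)$ for all $\alpha<\min\{\beta,1/2\}$. Both claims then follow from Theorem 3(iii). Part (iii) follows from Example 1 and Theorem 3(ii). ∎

Thus, for the Dirichlet Laplacian and $t>-2$, decay at some algebraic rate passes from the data to the solution exactly when $t\ge0$. Decay faster than every power does so exactly when $t>0$.

### 6.3. Sharp rates for rank-one data

The following theorem describes what becomes of (1.2) at $\zeta=0$. Its proof is given in §7.

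**Theorem 5.** *Let $r\ge1$.*

(i) *For every rank-one $f\in\mathrm H^0$ there is a $u_r\in\mathcal T_r(\mathrm H^2)$ with*
$$
\|u-u_r\|_2=\|f-\mathfrak Bu_r\|_0\le\sqrt{\frac2{r+1}}\;\|f\|_0 .
$$

(ii) *For $t>0$ and every rank-one $f\in\mathrm H^t$ there is a $u_r\in\mathcal T_r(\mathrm H^{t+2})$ with*
$$
\|u-u_r\|_{t+2}\le C\mathrm e^{-c\sqrt r}\,\|f\|_t .
$$
*In both cases each summand of $u_r$ has $\mathrm H^{t+2}$ norm at most $\|f\|_t$.*

(iii) *For the Dirichlet Laplacian in any dimension $d\ge2$, let $\varepsilon_r(t)$ be the supremum of $\sigma_r(u)_{t+2}/\|f\|_t$ over nonzero rank-one $f\in\mathrm H^t$. Then*
$$
\varepsilon_r(t)\ge c\quad(-2<t<0),\qquad\varepsilon_r(0)\ge\frac1{4\sqrt r},\qquad\varepsilon_r(t)\ge\mathrm e^{-C\sqrt r}\quad(t>0).
$$

For symmetric positive definite matrices and a rank-one right-hand side, part (i) says that a relative Euclidean residual $\varepsilon$ is attainable with rank at most $2\varepsilon^{-2}$. This holds whatever the number of factors, their sizes and their condition numbers. The rate $r^{-1/2}$ corresponds to the cut-off at the trace class found in [1] for a related family of kernels.

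Applying part (ii) to each summand of an approximation of $f$, with relative accuracy $\varepsilon/n$, gives the following.

**Corollary 2.** *Let $t>0$ and $0<\varepsilon<1$. Suppose that $\|f-\sum_{i=1}^ng^{(i)}\|_t\le\varepsilon A$, where each $g^{(i)}$ has rank one and $\|g^{(i)}\|_t\le A$. Then $u$ can be approximated in $\mathrm H^{t+2}$ to within $2\varepsilon A$ by a sum of at most $Cn\log^2(2n/\varepsilon)$ rank-one terms, each of norm at most $A$.*

When $n$ grows at most like a power of $1/\varepsilon$, this is the order of the rank bound in [7, Theorem 4], now obtained with $\zeta=0$.

## 7. Proof of Theorem 5

### 7.1. Proof of Theorem 5(i)

Let $f=f_1\otimes\cdots\otimes f_d$ with all factors of unit $L_2$ norm. Put
$$
\phi_j(\tau)=\langle\mathrm e^{-\tau\mathfrak B_j}f_j,f_j\rangle,\qquad\phi=\phi_1\cdots\phi_d .
$$
The function $\phi$ decreases continuously from 1 to 0. Choose $0=\tau_0<\dots<\tau_r$ with $\phi(\tau_k)=(1-\frac k{r+1})^2$, and let $\Theta_k=[\tau_{k-1},\tau_k]$. With $\Psi=\sum_{k=1}^rP_{\Theta_k}$ define
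$$
u_r=\Psi f=\sum_{k=1}^r|\Theta_k|\bigotimes_{j=1}^d\Big(\frac1{|\Theta_k|}\int_{\Theta_k}\mathrm e^{-\tau\mathfrak B_j}f_j\,\mathrm d\tau\Big).
$$
This construction makes no reference to the eigenbasis.

By (4.1) we have $0\le S\Psi\le1$, and therefore
$$
\|u-u_r\|_2^2=\sum_\nu\big(1-\lambda_\nu\Psi(x^\nu)\big)^2f_\nu^2\le1-\sum_\nu\lambda_\nu\Psi(x^\nu)f_\nu^2 . \tag{7.1}
$$
For $I=[a,b]$, the product structure of $f_\nu^2$ and the inequality $y-1\ge\log y$ give
$$
\begin{aligned}
\sum_\nu\lambda_\nu P_I(x^\nu)f_\nu^2&=\sum_j\big(\phi_j(a)-\phi_j(b)\big)\prod_{i\ne j}\frac1{|I|}\int_I\phi_i\,\mathrm d\tau\\
&\ge\phi(b)\sum_j\Big(\frac{\phi_j(a)}{\phi_j(b)}-1\Big)\ \ge\ \phi(b)\log\frac{\phi(a)}{\phi(b)} .
\end{aligned}
$$
For $I=\Theta_k$ and $i=r+1-k$, the last expression equals
$$
\frac{2i^2\log(1+1/i)}{(r+1)^2}\ge\frac{2i-1}{(r+1)^2}.
$$
Summing over $i=1,\dots,r$, we find that (7.1) is at most $1-r^2/(r+1)^2\le2/(r+1)$. The bound on the summands holds because each $P_{\Theta_k}$ is admissible. ∎

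### 7.2. Proof of Theorem 5(ii)

Normalize $\|f\|_0=1$ and define $\Lambda$ by $\Lambda^t=\|f\|_t^2$. The numbers $f_\nu^2$ form a product probability distribution. Hence, for every $J$,
$$
\sum_\nu X_\nu^tY_\nu^tf_\nu^2=\Big(\sum_\nu X_\nu^tf_\nu^2\Big)\Big(\sum_\nu Y_\nu^tf_\nu^2\Big)\le\Lambda^{2t}.
$$
On the event in Lemma 4 we have $XY\ge SS'/16$. Averaging over $J$ thus gives
$$
\sum_\nu(\lambda_\nu\lambda'_\nu)^tf_\nu^2\le14\cdot16^t\Lambda^{2t}. \tag{7.2}
$$

For an integer $N\ge1$ let $K=\{k:|k-\ell(\Lambda)|\le N\}$. An index that $K$ does not pierce satisfies either $\lambda_\nu<2^{-N}\Lambda$ or $\lambda'_\nu>2^N\Lambda$. We use $\sum f_\nu^2=1$ in the first case and (7.2) in the second, and obtain
$$
E_f(\mathbb Z\setminus K)\le15\cdot16^t\,2^{-Nt}\|f\|_t^2 .
$$

Apply Proposition 2 with all $L_k=N$. Here $\#W=4N+1$, so $\Psi$ is a sum of at most $2N+1+(4N+1)(N+2)\le18N^2$ admissible products. By (4.4),
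$$
\|u-\Psi f\|_{t+2}\le\big(9\cdot2^{-N}+12\cdot4^t\,2^{-Nt/2}\big)\|f\|_t .
$$
Take $N=\lfloor\sqrt{r/18}\rfloor$ and $u_r=\Psi f$ if $r\ge18$, and $u_r=0$ otherwise. ∎

### 7.3. Proof of Theorem 5(iii)

We use data of the form (3.5) with
$$
g=\sum_{k=1}^{2r}y_k^{-t/4}\varphi_{n_k},\qquad\tilde g=\sum_{l=1}^{2r}\tilde y_l^{-t/4}\varphi_{\tilde n_l},\qquad y_k=y(n_k),\quad\tilde y_l=y(\tilde n_l).
$$
To $v\in\mathrm H^{t+2}$ assign the $2r\times2r$ matrix with entries $y_k^{(t+2)/2}v_{(n_k,\tilde n_l,1,\dots,1)}$. Its Frobenius norm is at most $\|v\|_{t+2}$, and its rank is at most that of $v$. For $v=u$ this matrix is
$$
M_{kl}=\frac{y_k^{(t+2)/2}(y_k\tilde y_l)^{-t/4}}{y_k+\tilde y_l}.
$$
So $\|M\|_F\le\|f\|_t$, and the distance of $M$ from the matrices of rank at most $r$ is at most $\sigma_r(u)_{t+2}$.

**Case $t=0$.** Take $n_k=N^{2k}$ and $\tilde n_l=N^{2l-1}$, and let $N\to\infty$. Then $M$ tends to the lower triangular matrix of ones. The inverse of the limit is bidiagonal and has norm at most 2, so all singular values of the limit are at least $1/2$. Its distance from rank $r$ is therefore at least $\sqrt r/2$. Since $\|f\|_0=2r$, we obtain $\varepsilon_r(0)\ge1/(4\sqrt r)$.

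**Case $t\ne0$.** Given $h>0$, choose $n_k=\tilde n_k$ such that $\mathrm e^h\le y_{k+1}/y_k\le\mathrm e^{2h}$. This is possible because $y(n)\to\infty$ and $y(n+1)/y(n)\to1$. Now $M_{kk}=1/2$, and Cauchy's determinant formula gives
$$
\det M=2^{-2r}\prod_{k<l}\Big(\frac{y_l-y_k}{y_l+y_k}\Big)^2\ge2^{-2r}\prod_{i\ge1}\tanh^{4r}\Big(\frac{ih}2\Big)\ge2^{-2r}\mathrm e^{-r\pi^2/h}.
$$
The last step is an estimate of the type used by Newman [13]. It follows from $\int_0^\infty\log\coth(x/2)\,\mathrm dx=\pi^2/4$. By Lemma 6,
$$
\frac{\sigma_r(u)_{t+2}}{\|f\|_t}\ge\frac{r\,\mathrm e^{-\pi^2/h}}{12\,\|f\|_t^2},\qquad\text{where}\quad\|f\|_t^2=\sum_{k,l}\Big(\frac{y_k+y_l}{\sqrt{y_ky_l}}\Big)^t .
$$
The quotient in the last sum lies between $\mathrm e^{h|k-l|/2}$ and $2\mathrm e^{h|k-l|}$.

For $-2<t<0$ take $h=1$. Then $\|f\|_t^2\le Cr$, and $\varepsilon_r(t)\ge c$. For $t>0$ take $h=r^{-1/2}$. Then $\|f\|_t^2\le4r^2\,2^t\mathrm e^{2t\sqrt r}$, and $\varepsilon_r(t)\ge\mathrm e^{-C\sqrt r}$. ∎

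## 8. Concluding Remarks

Excess regularity serves two purposes in [7]: it bounds the ranks, and it allows the low-dimensional factors to be discretized. Our results concern only the first. For that purpose excess regularity can be dropped when $t>0$, can be dropped at the price of the rate $r^{-1/2}$ when $t=0$, and must be replaced by a piercing condition when $-2<t<0$. We make no claim about computational cost, which still depends on the regularity of the factors.

The equivalence (6.1) concerns algebraic rates and data of finite rank. For data whose own rank-$r$ errors decay only algebraically, a gap remains between parts (ii) and (iii) of Theorem 3. In particular, we do not know whether the exponent $\beta/2$ in Theorem 4(i) can be improved. By Corollary 2, every $\gamma<\beta$ is attained when the approximations of $f$ have uniformly bounded summands.

Finally, the positivity in Lemma 2 relies on self-adjointness. It would be of interest to know whether Theorem 5(i) extends to sectorial operators $\mathfrak B_j$ with a constant independent of $d$.
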